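# Local Real-Time Computing with Truly Asynchronous Hopfield Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a symmetric threshold logic network, with no control over its update order, can do the work of a parallel network in place and at full speed. Any $T\le 2^n$ parallel steps of a threshold network on a connected $n$-vertex graph can be simulated by a Hopfield net of $O(n)$ units, wired along the same graph, in a constant number of asynchronous rounds per step. If the original network has bounded degree, weights and thresholds, the simulation uses $O(1)$ units per vertex and weights $O(T)$, which is optimal. We also show that every finite asynchronous network that terminates under all update orders is the visible part of a Hopfield net of linear size, at constant cost per state change.

For infinite connected graphs of bounded degree, with boundedly many units per vertex, we determine up to a constant factor which weights allow an unending real-time simulation. With bounded weights, unending simulation is possible if and only if the graph has exponential growth. It is possible in real time if and only if the graph is nonamenable.

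## 1 Introduction

Hopfield's model [11] is meant to describe many simple elements that work concurrently, interact symmetrically, and keep no common time. Orponen [16] proved that such networks can simulate symmetric networks with ordered or parallel updates. His simulation, however, is neither concurrent nor distributed. A single copy of Haken's counter [9] is wired to every part of the network and releases the simulated units one at a time. One parallel step of $n$ units thus takes time proportional to $n$, and the geometry of the original network is lost. Orponen also left open whether an asynchronous simulation can stop by itself when the simulated network converges.

Later, Šíma, Orponen and Antti-Poika [20] simulated convergent *asymmetric* networks by symmetric ones of linear size with constant slowdown. They used both a central counter and synchronous updates. Constructions from the theory of local search [12, 13, 18] yield exponentially long transients under all update orders, even in sparse networks, but they do not preserve the wiring or the parallel speed of a given network.

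For automata with directed connections, local synchronizers are well known [1, 2, 15].¹ The obstacle in the symmetric case is that every change of state consumes energy. A local mechanism must keep each part of the network supplied with energy, as well as in step with its neighbors.

In this paper we show that one mechanism can do both. The time lag between two neighbors stores energy, and a flow on the graph determines how much. We obtain the following results.

1. A parallel network on any finite connected graph can be simulated for $T\le 2^n$ steps on the same graph, with linear size and constant slowdown, whichever subsets of units are updated. The weights grow linearly in $T$, which for bounded degree and boundedly many units per vertex matches the energy bound of [6]. If the original converges at time $t^*\le T$, the simulation stops by itself in $O(t^*+D+1)$ rounds, where $D$ is the diameter (Theorem 1).

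2. Hopfield's convergence theorem has a converse in its own update model. If all update orders of an asymmetric network terminate, then a Hopfield net of linear size has exactly the same possible histories on its visible units, using at most 42 changes per visible change. Polynomial running time corresponds to polynomial weights, provided the original weights are polynomial (Theorem 2).

3. On an infinite connected graph of bounded degree, with boundedly many units per vertex, given weight bounds permit unending real-time simulation exactly when they satisfy an isoperimetric inequality (Theorem 3). For bounded weights this means nonamenability. Without the real-time requirement, the exact condition is exponential growth (Theorem 4).

Since one may always take the graph to be complete, the first two results also answer Orponen's question in two settings: for parallel networks with time counted in rounds, and for asynchronous ones with time counted in changes.

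One direction of Theorem 4, that slow growth forces convergence, is the argument of Moran [14], Ginosar and Holzman [7], and Tamuz and Tessler [22]. The converse is what is new there. The description of nonamenability by bounded flows is due to Block and Weinberger [4]. For a survey of the complexity theory of these network models, see [19].

¹ The asynchronous neural architectures of [8, 10] likewise use asymmetric couplings. The universality results for symmetric automata networks in [17] use prescribed periodic update schedules.

## 2 Preliminaries

A *threshold logic network* has finitely or countably many units, with states $x_i\in\{0,1\}$, integer weights $w_{ij}$, and integer thresholds $\theta_i$. Distinct units are *connected* if $w_{ij}$ or $w_{ji}$ is nonzero, and each unit has finitely many connections. An update of unit $i$ sets
$$x_i\leftarrow \operatorname{sgn}\Big(\sum_j w_{ij}x_j-\theta_i\Big),$$
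where $\operatorname{sgn}(t)$ is 1 for $t\ge0$ and 0 otherwise. A unit is *unstable* if an update would change it. A *Hopfield net* has $w_{ij}=w_{ji}$ and $w_{ii}\ge0$. All the Hopfield nets we construct have $w_{ii}=0$. Bounds on weights always include the thresholds.

A *run* is a sequence of steps, each of which updates a set of pairwise unconnected units. It is *fair* if every unit is updated infinitely often. Its first *round* ends as soon as every unit has been updated, and later rounds are defined in the same way.

A network with a given initial state is *orderly* if no reachable state has two connected unstable units. In an orderly network an unstable unit stays unstable until it is updated. Moreover, updating an arbitrary set of units has the effect of a legal step. Our results on orderly networks therefore also hold when arbitrary subsets are updated simultaneously.

Let $G$ be a connected graph, whose vertices we call *sites*. A network is *on $G$* if its units are assigned to sites so that connected units lie at equal or adjacent sites. The simulated network $N$ always has one unit per site and may be asymmetric. We measure its local complexity by
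$$A=\sup_v\Big(2+\deg v+|\theta_v|+\sum_u(|w_{uv}|+|w_{vu}|)\Big).$$
Its states under parallel updates are $x(0),x(1),\dots$. The least $t$ with $x(t+1)=x(t)$ is denoted by $t^*$, and may be infinite.

A network $N'$ on $G$ *simulates* $N$ if each site $v$ has an encoding and a decoding with the following property. The encoding determines the initial states of the units at $v$ from $x_v(0)$. The decoding maps the states of these units to a pair of bits. In every run, the successive distinct values of this pair form an initial segment of
$$(t\bmod 2,\;x_v(t)),\qquad t=0,1,2,\dots$$
When the term with index $t$ appears, the site has *reached time $t$*. The simulation goes on *forever* if in every fair run every site reaches every time. It is in *real time* if, in addition, all sites reach time $t$ within $O(t)$ rounds.

Every change in a Hopfield net lowers the energy
$$E(x)=-\sum_{i<j}w_{ij}x_ix_j+\sum_i(\theta_i-\tfrac12)x_i$$
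by at least $1/2$ [6, 11]. For infinite networks such sums are formal, and only their finite differences are used. Conversely, any multilinear quadratic polynomial with integer coefficients defines a Hopfield net: take $-w_{ij}$ and $\theta_i$ to be its coefficients. An updated unit then changes if this lowers the polynomial, and does not if this raises it.

We shall need a local form of the energy bound. Suppose that $G$ has bounded degree and that the simulating Hopfield net has boundedly many units per site. Color its units properly with finitely many colors and update the color classes cyclically, so that each unit is updated once per round.

For a finite set $S$ of sites, let $E_S$ consist of the terms of $E$ that contain a unit at $S$. Let $\|E_S\|$ be the sum of the absolute values of its coefficients, and let $W_S$ be the total absolute weight of the connections leaving $S$. Each change inside $S$ lowers $E_S$ by at least $1/2$, while the changes outside raise it by at most $W_S$ per round. Hence, if all sites of $S$ have reached time $t$ after $\rho$ rounds, then
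$$t|S|/2\;\le\;\|E_S\|+\rho\,W_S. \tag{1}$$

## 3 From Rules to Symmetric Weights

We first build a compiler, so that the later constructions can be described by rules instead of weights. As in Bennett's Brownian computers [3], large penalties confine the system to a track and a small slope moves it along.

### Symmetrizing a circuit

A *circuit* consists of binary variables $x_i$, each with two *guards* $g_i^+$ and $g_i^-$. These are integer affine functions of finitely many other variables. The switch of $x_i$ from 0 to 1 is *enabled* when $x_i=0$ and $g_i^+\ge0$. The reverse switch is enabled when $x_i=1$ and $g_i^-\ge0$.

Two variables are *neighbors* if one occurs in a guard of the other. A step executes a set of enabled switches, no two at neighbors. The circuit is *orderly* if two neighbors are never both enabled in a reachable state. A run of an orderly circuit is *fair* if whatever is enabled is eventually executed. It has *lag $c$*, relative to a division into rounds, if whatever is enabled at the start of a round is executed within $c$ rounds.

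Suppose that $\Phi$ is a multilinear quadratic polynomial with integer coefficients, whose quadratic terms join only neighbors, and which is lowered by every enabled switch in every reachable state. Replace each guard $g$ by $2g+1$, so that guards never vanish. Let $B$ be an integer bounding both the sum of the absolute coefficients of any guard, and the sum of the absolute coefficients of any one variable over all guards.

We represent $x_i$ by a triple of units $(a_i,p_i,c_i)$, all initially equal to $x_i$. The net is defined by the polynomial
$$
\begin{aligned}
\mathcal E={}&(B+1)\Phi(p)+\sum_i\big(c_i\,g_i^-(p)-a_i\,g_i^+(p)\big)\\
&+(B+1)\sum_{\{i,j\}\text{ neighbors}}(a_i-c_i)(a_j-c_j)\\
&+\sum_iM_i\big(p_i(1-a_i)+c_i(1-p_i)\big).
\end{aligned}
\tag{2}
$$
Here $M_i$ is one more than the sum of the absolute coefficients of the monomials in the first two lines that contain a unit of triple $i$.

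**Lemma 1.** *In every run of the net (2), the units $p_i$ follow a run of the circuit. Each switch is a passage of one triple along $000,100,110,111$, or along the reverse sequence, and no other changes occur. If the circuit is orderly, then so is the net; the induced run then has lag 3, and is fair whenever the run of the net is fair.*

*Proof.* The penalty $M_i(\cdots)$ vanishes on the four listed states and is at least $M_i$ elsewhere. So no triple leaves these states. Call a triple *open* in states $100$ and $110$, where $a_i-c_i=1$, and *closed* otherwise. We show by induction that $p$ is reachable in the circuit, that no two neighboring triples are open, and that an open triple moves only forward.

If triple $i$ is in state $000$, turning on $a_i$ changes $\mathcal E$ by
$$-g_i^+(p)+(B+1)\cdot(\text{number of open neighbors}).$$
This quantity is never zero. It is negative exactly when the switch of $x_i$ is enabled and no neighbor is open. The same holds for turning off $c_i$ in state $111$, with $g_i^-$ in place of $g_i^+$. The end units of neighboring triples are connected, so two neighbors cannot open in one step. Thus, while a triple is open, its neighbors stay closed and its guards keep their values.

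Suppose that triple $i$ has opened from $000$. Then $g_i^+>0$, and turning on $p_i$ lowers $\Phi$ by at least 1. Also $g_i^-<0$, since otherwise the reverse switch would be enabled afterwards and would raise $\Phi$. The three moves along $000,100,110,111$ therefore change $\mathcal E$ by, respectively,
$$-g_i^+<0,\qquad\text{at most }-(B+1)+B<0,\qquad g_i^-<0.$$
Hence the only unstable unit of the open triple is the next one in the passage. The case of opening from $111$ is symmetric. This completes the induction.

Now let the circuit be orderly. A triple has at most one unstable unit. The neighbors of an open triple have none, and two neighboring closed triples are never both enabled. So the net is orderly.

While $x_i$ is enabled, no neighbor can open, and any open neighbor has already switched its middle unit. Such neighbors close within one round. Triple $i$ opens within the next round, and $p_i$ switches within the third. The same argument gives fairness. ∎

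### Rule systems

A *rule system* consists of binary variables and rules. A rule $r$ has a finite nonempty set $F_r$ of variables, an *old value* for each of them, and an integer affine guard $g_r$ in variables outside $F_r$. It is *enabled* if the variables in $F_r$ have their old values and $g_r\ge0$. *Firing* it flips all of $F_r$. These systems are essentially safe Petri nets with guards. A guard can be conjoined with further literals, by subtracting $\|g_r\|+1$ for each false literal.

A rule *touches* the variables in $F_r$ and in $g_r$. Two distinct rules *interfere* if one flips a variable that the other touches. A step fires a set of enabled rules, no two of which interfere. The system is *orderly* if two interfering rules are never both enabled in a reachable state. Lag and fairness are defined as for circuits.

We need three further notions:

- The system has *breadth* $\beta\ge2$ if $\beta$ bounds every $|F_r|$, every $\|g_r\|$, and the number of rules touching any variable.
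- It is *on $G$* if its rules and variables are assigned to sites so that each rule is at distance at most one from the variables it touches and the rules it interferes with.
- A *potential* is a linear form $\Psi=\sum_x\psi(x)\,x$ with integer coefficients that is lowered by every firing.

**Lemma 2.** *Let $R$ be a rule system on $G$ of breadth $\beta$ with a potential. There is a Hopfield net on $G$, with three units at the site of each variable and of each rule, such that:*

*(a) Every run of the net induces a run of $R$, in which a firing of $r$ costs $3(|F_r|+2)$ changes. The rules of any finite firing sequence of $R$ can be executed one after another. A reachable state is stable exactly when all firings are completed and no rule is enabled. The current value of a variable can be decoded at its site if all rules that flip it lie there.*

*(b) If $R$ is orderly, then so is the net. The induced run then has lag 9, and is fair whenever the run of the net is fair.*

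*(c) The weights at the units of a variable $x$ are at most $\beta^{O(1)}(1+|\psi(x)|)$. Those at the units of a rule $r$ are at most $\beta^{O(1)}(1+\max_{x\in F_r}|\psi(x)|)$.*

*Proof.* We construct a circuit by adding, for each rule, a variable $\xi_r$ that is initially 0. Call $r$ *active* when $\xi_r=1$. Let $\nu_r$ be the number of variables in $F_r$ that differ from their old values, which is an affine function. The switches are as follows.

- $\xi_r$ may turn on when $r$ is enabled and no interfering rule is active.
- A variable $x$ may leave its present value when that value is its old value in some active rule that flips it.
- $\xi_r$ may turn off when $\nu_r=|F_r|$.

Each condition is one linear inequality, and we may take $B=\beta^{O(1)}$.

No two active rules interfere. Thus an active rule flips each of its variables once, its guard variables meanwhile stay fixed, and it then turns off. Define the induced state of $R$ by completing all active rules. This state changes only at activations. When $r$ is activated, the actual and induced states agree on all variables that $r$ touches, so the activation is a legal firing in $R$.

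Let $\Psi_r=\sum_{x\in F_r}\psi(x)(x-\mathrm{old}_r(x))$ and $\kappa=\beta+2$, and put
$$\Phi=\kappa\Psi-\sum_r\xi_r\,(1+\nu_r+\kappa\Psi_r).$$
At an activation $\nu_r=\Psi_r=0$, so $\Phi$ drops by 1. When an active rule flips a variable, the changes in $\kappa\Psi$ and $\kappa\Psi_r$ cancel and $\nu_r$ grows, so $\Phi$ again drops by 1. At a deactivation $\Psi_r\le-1$, so $\Phi$ changes by at most $1+|F_r|-\kappa\le-1$. Lemma 1 therefore applies. It gives (a), and (c) can be read off from (2).

For (b), we check that the circuit is orderly. Let $r$ and $r'$ interfere. They cannot both be ready for activation, because both would then be enabled in the induced state. If one of them is active, the other is off and blocked.

Next let $r$ touch $x$, and let $x$ be ready to switch on behalf of an active rule $r'$. If $r'\ne r$, then $r$ is off and blocked by $r'$. If $r'=r$, then $r$ is unfinished. In both cases $\xi_r$ cannot switch. These are all the pairs of neighbors.

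Finally, let $r$ be enabled in the induced state. Then $r$ is not active, and no interfering rule can be activated before $r$ is. The interfering rules that are already active finish their flips within three rounds and turn off within three more. Rule $r$ is activated within another three. Fairness follows in the same way. ∎

## 4 Finite Nets

### A local sequencing mechanism

We begin with the doubling construction of [5, 23]. Let $H$ have two *nodes* $v^0,v^1$ for each site $v$, with an edge $u^1v^0$ whenever $u$ and $v$ are equal or adjacent. Each node $\alpha$ has a parity bit $q_\alpha$ and a data bit $z_\alpha$. Initially $z_{v^0}=x_v(0)$, and all other bits are 0.

The nodes are scheduled by edge reversal [2]. A node $v^1$ is *ready* when its parity equals that of all its neighbors. A node $v^0$ is ready when its parity differs from that of all its neighbors. A ready node $\alpha=v^s$ may *move*, which flips $q_\alpha$ and sets
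$$z_\alpha\leftarrow\operatorname{sgn}\Big(\sum_u w_{vu}\,z_{u^{1-s}}-\theta_v\Big).$$
This is described by eight mutually exclusive rules, indexed by the old parity and the old and new data bits. Adjacent nodes are never both ready.

Give $v^s$ the *local time* $2k-s$ after its $k$th move. By induction, adjacent nodes have local times differing by exactly one, and a node is ready exactly when it is behind all its neighbors. Hence a node at site $v$ with local time $t\ge0$ holds $x_v(t)$. Site $v$ is decoded as $(0,z_{v^0})$ if its two parities agree, and as $(1,z_{v^1})$ otherwise.

It remains to provide a potential. Let $\varphi$ be a *flow* on $H$, that is, an integer function on the oriented edges with $\varphi(\alpha,\gamma)=-\varphi(\gamma,\alpha)$. Write $\operatorname{div}\varphi(\alpha)=\sum_\gamma\varphi(\alpha,\gamma)$.

For each edge $u^1v^0$ with nonzero flow, add a variable $e$ at site $u$, initially 0. Let the moves of $u^1$ turn it on and the moves of $v^0$ turn it off. These moves alternate, so $e$ obstructs nothing. Put $\psi(e)=-\varphi(u^1,v^0)$, and give the parity and data bits coefficient 0. Then, on either side of $H$,
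$$\text{a move of }\alpha\text{ lowers }\Psi\text{ by }\operatorname{div}\varphi(\alpha). \tag{3}$$

On a finite graph the divergences sum to zero, so we also need sources of energy.

### Counters

A *counter* is a chain of *stages* separated by one-bit *buffers* $y_0,y_1,\dots$, all initially 0, or *empty*. Filling $y_0$ is called a *deposit*. A *halving* stage $j$ has a bit $s_j$, initially 0, and the rules
$$(y_{j-1},s_j):(1,0)\to(0,1),\qquad (y_{j-1},s_j,y_j):(1,1,0)\to(0,0,1).$$
A *copying* stage has the single rule $(y_{j-1},y_j):(1,0)\to(0,1)$.

Given $\mu_0\ge0$, put $\mu_j=2\mu_{j-1}+2$ for a halving stage and $\mu_j=\mu_{j-1}+1$ for a copying stage. With
$$\psi(y_j)=-\mu_j,\qquad\psi(s_j)=-\mu_{j-1}-1,$$
every stage rule lowers $\Psi$ by exactly 1, and a deposit lowers it by $\mu_0$.

Let $G$ have $n$ sites, let $2\le T\le2^n$, and put $L=\lceil\log_2T\rceil$ and $m=\lceil\log_2(T/L)\rceil$. Then $m\le L\le n$ and $T\le L2^m<2T$.

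Walk around a spanning tree of $H$, traversing each of its edges twice. Cut the resulting list of positions into *segments* of between $L$ and $2L$ positions. Along each segment lay a counter with $m$ halving stages followed by $L$ copying stages, putting stage $j$ at position $\lceil j/2\rceil$. The node at the first position is the *head* of the counter. We make a deposit part of each of its moves.

Each node sends one unit of flow from its first position on the walk back along the segment to the head. For each counter, let $\mu_0\le2L$ be the number of units sent in its segment. Then $\operatorname{div}\varphi(\alpha)$ equals 1 minus the sum of $\mu_0$ over the counters headed by $\alpha$. By (3), every move, including its deposits, lowers $\Psi$ by exactly 1. The coefficients satisfy
$$|\varphi|\le4L,\qquad \mu_j\le2^m(2L+2)+L\le9T. \tag{4}$$

The system is still orderly. Indeed, the rules of one stage are mutually exclusive, and a rule filling a buffer is never enabled together with a rule emptying it.

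### Detecting convergence

To make the simulation stop, we first extend $N$ by a termination detector in the spirit of [21]. Let $D$ be the diameter of $G$. Fix a breadth-first tree with root $o$, and write $|v|$ for the distance from $o$ to $v$. Add the following threshold units, the last two only at the root:
$$
\begin{gathered}
\mathit{prev}_v\leftarrow x_v,\qquad \mathit{up}_v\leftarrow x_v\wedge\neg \mathit{prev}_v,\qquad \mathit{down}_v\leftarrow\neg x_v\wedge \mathit{prev}_v,\\
\mathit{busy}_v\leftarrow \mathit{up}_v\vee \mathit{down}_v\vee\bigvee_{u\text{ child of }v}\mathit{busy}_u,\\
\mathit{late}\leftarrow \mathit{busy}_o,\qquad \mathit{halt}\leftarrow\neg \mathit{busy}_o\wedge\neg \mathit{late}.
\end{gathered}
$$
Initially $\mathit{prev}_v=1-x_v(0)$ and $\mathit{halt}=0$, and the other new units are 1.

Say that $v$ *changes at $s$* if $s\le0$ or $x_v(s)\ne x_v(s-1)$. Unwinding the definitions, $\mathit{halt}(t)=1$ exactly when no $v$ changes at an $s$ with $s+|v|\in\{t-4,t-3\}$.

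If $v$ changes at $s$, then $v$ or one of its neighbors changes at $s-1$. Along such a backward chain, $s+|v|$ falls by at most 2 at each step and tends to $-\infty$. A change at some $s\ge t$ therefore forces $\mathit{halt}(t)=0$. On the other hand, there are no changes after time $t^*$. Thus
$$\mathit{halt}(t)=1\ \Rightarrow\ t\ge t^*,\qquad\text{and}\qquad \mathit{halt}(t^*+D+5)=1\text{ if }t^*<\infty. \tag{5}$$

We apply the preceding construction to the extended network, regarding two of its units as adjacent when their sites in $G$ are equal or adjacent. This changes $n$, $A$ and $D+1$ by constant factors only. Finally, we delete the rules of the two $\mathit{halt}$ nodes whose old data bit is 1, so that such a node stops once it has computed a 1.

The outcome of the construction is as follows.

**Theorem 1.** *Let $N$ be a threshold logic network with parallel updates on a connected graph $G$ with $n$ sites and diameter $D$, and let $2\le T\le2^n$. Then $N$ is simulated by an orderly Hopfield net on $G$ with $O(n)$ units, $O(1+\deg v)$ of them at site $v$, and weights at most $A^{O(1)}T$. For every initial state of $N$ and every fair run:*

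*(a) every site reaches time $t$ within $27t$ rounds, for all $t\le\min(T,t^*)$;*

*(b) the net is stable after $O(\min(T,\,t^*+D+1))$ rounds, and if $t^*\le T$, it then displays the stable state of $N$.*

*Proof.* The walk has $O(n)$ positions, of which $O(1+\deg v)$ lie at site $v$. Only the edges of the spanning tree carry flow. The breadth is $A^{O(1)}$. The bounds on size and weights thus follow from Lemma 2 and (4).

*Progress.* Put $P_j=2^{\min(j,m)}$. The number of deposits made into a counter always equals $\sum_jP_jy_j+\sum_jP_{j-1}s_j$, which is at most $(L+3)2^m<8T$. Every node is within distance $2L$ of a head, so every node moves $O(T)$ times. By (5), every node also moves $O(t^*+D+1)$ times.

A fair run thus ends with no rule enabled. Consider then a node of least local time. It is ready, so either it is a stopped $\mathit{halt}$ node, or one of its deposit buffers is full. In the first case all local times are at least $t^*$, by (5).

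In the second case all buffers of that counter are full, since a stage with full input and empty output is enabled. The node has therefore moved at least $L2^m\ge T$ times, and all local times are at least $T$. So every site reaches time $\min(T,t^*)$. This also proves the last claim of (b).

*Timing.* An *event* is the $k$th move of a node or the $k$th firing of a stage. Assign it the deadline
$$3k\ \text{ for a node }v^1,\qquad 3k+1\ \text{ for a node }v^0,\qquad 3kP_{j-1}+j+1\ \text{ for stage }j.$$
Unless it belongs to a stopped node, an event is enabled exactly when the following have taken place and it has not:

- the previous event of the same node or stage;
- for a move, the moves that bring the neighbors to the preceding local time;
- for the $k$th emptying of a buffer, its $k$th filling;
- for the $k$th filling of a buffer, with $k\ge2$, its $(k-1)$th emptying.

The first two kinds of prerequisite clearly have earlier deadlines. The $k$th filling of $y_j$ has deadline $3kP_j+j$ or $3kP_j+j+1$, and its $k$th emptying has deadline $3kP_j+j+2$. So the last two kinds have earlier deadlines too. The induced run has lag 9, so by induction on $d$, an event with deadline $d$ that ever takes place does so within $9d$ rounds. The move to local time $t\ge1$ has deadline at most $3t$, which proves (a).

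Let $K$ be the largest number of moves made by a node. If stage $j$ fires for the $k$th time, then $kP_{j-1}\le K$. If $j\le m+1$, then $j\le2^{j-1}\le K$. Otherwise $K\ge2^m\ge T/L$, and $j\le2L=O(T/L)$. All events that occur therefore have deadlines $O(K)$. The last firing is completed in $O(1)$ further rounds, which proves (b). ∎

For bounded $A$, the theorem gives $O(1)$ units per site, $O(1)$ rounds per step, and weights $O(T)$. The last bound is optimal. Consider the *blinking* network $x_v\leftarrow1-x_v$ on a graph of bounded degree. If a Hopfield net with $O(1)$ units per site and weights at most $W$ simulates it for $T$ steps, then (1), applied to the set of all sites, gives $Tn/2=O(nW)$.

On graphs of bounded degree, the threshold form of $N$ is inessential. A network of automata with boundedly many states can be handled by storing each state in several bits, and using one rule for each assignment to the bits that a move reads. The same applies to Theorems 3 and 4 below.

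### Networks that are themselves asynchronous

Suppose now that $N$ is updated one unit at a time in arbitrary order. A *history* is a sequence of changes that can occur from a given state. It is *complete* if it ends in a stable state. The activity may now be concentrated anywhere, so energy has to be delivered on demand. We let different sites draw on different digits of a counter.

Let $1\le T<2^n$ and $L=\lceil\log_2(T+1)\rceil$. Cut a walk around a spanning tree of $G$ into segments of between $L$ and $2L$ positions. On a segment with $\ell$ positions, lay $2\ell$ halving stages, going out along the segment and back, and take $\mu_0=1$.

If the first visit to site $v$ is position $j$ of its segment, give stage $j$ a second input buffer $\mathit{in}_v$, with $\psi(\mathit{in}_v)=-\mu_{j-1}$. The stage treats it by the same two rules as $y_{j-1}$. Site $v$ has a variable $x_v$, with $\psi(x_v)=0$, and two *site rules*, one for each direction of change. A site rule flips $x_v$ and fills $\mathit{in}_v$, provided that $v$ is unstable in $N$ and $\mathit{in}_v$ is empty.

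Every rule lowers $\Psi$, so Lemma 2 applies. The middle unit of the triple for $x_v$ is called *visible*.

**Theorem 2.** *Let $N$ be a threshold logic network on a connected graph $G$ with $n$ sites, and let $1\le T<2^n$. There is a Hopfield net $N'$ on $G$ with $O(n)$ units, $O(1+\deg v)$ of them at site $v$, and weights at most $A^{O(1)}T^4$, with the following property under sequential updates. Let $x$ be any state from which all histories of $N$ have length at most $T$. Then the complete histories of $N'$ from the encoding of $x$, restricted to the visible units, are exactly the complete histories of $N$ from $x$. A complete history with $t$ visible changes has length at most $42t$.*

*Proof.* The size bounds are as before, and $\mu_j\le3\cdot2^{4L}=O(T^4)$.

A visible unit changes only on behalf of an active site rule, whose guard variables have not changed since its activation. So the visible changes form a history of $N$. So do the firings of site rules in the induced run, and hence there are at most $T$ of them.

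At most $T<2^\ell$ tokens therefore enter the returning half of a counter with $2\ell$ stages, and its last buffer stays empty. If any buffer of the counter is full, the last stage with a full input has an empty output, and so is enabled. In a stable state of $N'$ all buffers are thus empty. As no site rule is enabled, the visible state is stable in $N$.

Conversely, any complete history of $N$ is obtained by firing the corresponding site rules in order, and letting the stages run to completion after each one.

Finally, suppose that there are $t$ site firings and $f$ stage firings. Every stage firing empties a buffer, and at most half of them fill one. Hence $f\le t+f/2$, or $f\le2t$. By Lemma 2(a), the number of changes is at most $12t+15f\le42t$. ∎

If $N$ has no infinite history from $x$, then no history from $x$ repeats a state, and $T=2^n-1$ will do. Conversely, the histories of a finite Hopfield net are finite, and have polynomial length when its size and weights are polynomial. Thus, once linearly many hidden units are allowed, termination is the only restriction that symmetry places on the asynchronous behavior of a threshold network.

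## 5 Infinite Nets

In this section $G$ is infinite, connected, and of maximum degree $\Delta<\infty$. Simulated networks have $A<\infty$, and Hopfield nets have boundedly many units per site. Constants may depend on $G$ and $N$.

### Simulation in real time

On an infinite graph a flow can have positive divergence everywhere. The sequencing mechanism then needs no counters at all, and the only question is how large the flow must be.

Let $b$ assign a positive integer to each site. For a finite set $S$ of sites, let $b(\partial S)$ be the sum of $\min(b(u),b(v))$ over the edges $uv$ leaving $S$.

**Theorem 3.** *The following are equivalent.*

*(i) Every parallel network on $G$ with $A<\infty$ is simulated forever, in real time, by an orderly Hopfield net on $G$ with boundedly many units per site and weights $O(b(v))$ at site $v$.*

*(ii) The blinking network has such a simulation, not necessarily orderly.*

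*(iii) There is a constant $C$ such that $|S|\le C\,b(\partial S)$ for all finite $S$.*

*Proof.* Clearly (i) implies (ii). Given (ii), apply (1) with $\rho=O(t)$ and $W_S=O(b(\partial S))$. Dividing by $t$ and letting $t\to\infty$ gives (iii).

Assume (iii), with $C$ an integer, and give each edge $uv$ the capacity $2C\min(b(u),b(v))$. For a finite set $X$ of sites, join a source to each site of $X$ by an edge of capacity 2, and contract the complement of $X$ to a sink. A cut with $S\subseteq X$ on the source side has capacity
$$2|X\setminus S|+2C\,b(\partial S)\ge2|X|.$$
By the max-flow min-cut theorem, there is an integer flow within the capacities that has divergence 2 throughout $X$. Let $X$ exhaust $G$. Each edge admits only finitely many flow values, so a subsequence converges to a flow with divergence 2 everywhere.

We lift this flow to $H$. Route the amount flowing from $u$ to $v$ along $u^0,u^1,v^0$, and send one additional unit from each $v^1$ to $v^0$. Every node now has divergence 1, and the edges at the nodes of site $v$ carry $O(b(v))$.

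By (3), the sequencing mechanism has a potential, and Lemma 2 gives an orderly net with the required weights. Every move has finitely many prerequisites, all at earlier local times. So in a fair run every move takes place. The deadlines of Theorem 1 bring every site to time $t$ within $27t$ rounds. ∎

For $b=1$, condition (iii) is the definition of a *nonamenable* graph. Bounded weights thus permit real-time simulation exactly on these graphs. On an amenable graph the failure is complete. There $\|E_S\|=O(|S|)$, while $W_S/|S|$ can be made arbitrarily small. By (1), there is then a fixed time that no finite number of rounds of the cyclic run brings all sites to.

On $\mathbb Z^d$, the flow $\varphi(v,v+e_1)=v_1$ has divergence 1. Weights $O(1+|v|)$ therefore suffice to run any nearest-neighbor cellular automaton forever in real time. Applying (iii) to large cubes shows that weights $o(|v|)$ do not.

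### Simulation at any speed

Call a Hopfield net on $G$ *bounded* if its weights and its number of units per site are bounded. Fix a breadth-first tree with root $o$. The graph has *exponential growth* if $\sum_v\lambda^{|v|}=\infty$ for some $\lambda<1$.

Such a graph may be amenable, as the Cayley graphs of the lamplighter group are. We show that it can nevertheless support an unending computation. One mechanism collects energy at the root, losing a small fraction at each step, and another hands it out.

Choose an integer $k\ge1$ so that the sum diverges for $\lambda=k/(k+1)$. Take an infinite ray from $o$ in the tree. Removing the edges of the ray splits the tree into subtrees, one for each site of the ray. Truncate each subtree at a finite depth, keeping at least half of its share of the sum if that share is finite, and at least 1 otherwise. Together with the ray, this gives a tree $Y$ with only one infinite branch and with
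$$\sum_{v\in Y}\lambda^{|v|}=\infty. \tag{6}$$

Both mechanisms consist of finite-state processes that communicate through channels. A channel has one writer and one reader, and holds at most one message. Writing waits until it is empty, and reading waits until it is full and then empties it. With one variable for each state of a process or channel, every step of a process is a rule. A channel holding a *packet* has potential $\omega=2k+1$, and all other channel states have potential 0.

*Collectors.* Each site of $Y$ repeatedly writes $k$ packets to its parent and then reads $k+1$ packets from its children. The children are ordered, with the child on the ray, if any, last. The site always reads from the first child that has not yet sent the message *end*. If it has to read and no such child remains, it writes *end* and stops.

Let writing a packet lower the potential of the process by $\omega+1$, and let reading one raise it by $\omega-1$. This is consistent around the loop, since $k(\omega+1)=(k+1)(\omega-1)$. Let each *end* received lower it by 1, and put the stopped state below all others. Then every step lowers $\Psi$.

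*Distributors.* Each site of the full breadth-first tree accepts *calls*. A call is a packet from its parent or, at $o$, from the collector at $o$. On every $K$th call the site performs a *service*: if one of its two nodes in $H$ is ready, that node moves. The site then calls its children in turn, waiting for a reply from each. Every call, with or without a service, ends with a reply to the parent, which is omitted at $o$.

A service is a single step, with one rule for each assignment to the parity and data bits at the site and its neighbors. Nodes move only during services, and the edge variables of Section 4 are not used.

A loop of $K$ calls has at most $2K+2\Delta+1$ steps. It takes in $K$ packets and gives out at most $\Delta$. Since $\omega\ge3$, we can choose $K\ge2$ with
$$(K-\Delta)\,\omega\ge2K+2\Delta+1.$$
Assign potentials along the loop so that each step but the last lowers $\Psi$ by 1. The last step then lowers it by at least 1.

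**Theorem 4.** *The following are equivalent.*

*(i) $G$ has exponential growth.*

*(ii) Every parallel network on $G$ with $A<\infty$ is simulated forever by a bounded orderly Hopfield net on $G$.*

*(iii) Some bounded Hopfield net on $G$ has a run in which some unit changes infinitely often.*

*Proof.* Assume (i), and consider the system just described. Its breadth and its potential coefficients are bounded. Each process has at most one enabled rule, and the reader and writer of a channel never compete. Calls are nested, so at most one service is enabled at a time. The system is therefore orderly. By Lemma 2, it remains to prove progress in a fair run.

Call a collector *drained* if its reader has received its *end*, or waits forever for its next message. A drained collector $v$ writes a finite number $f(v)$ of packets, all of which are read. Eventually it either stops or waits forever for a child.

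All children of a drained collector $v$ are drained. This is clear if $v$ stops. Otherwise $v$ waits forever for some child $u$, and the earlier children have sent *end*. Now $u$ is drained and never stops, so it too waits forever for a child, and so on. Thus $u$ has an infinite subtree, and is the last child.

If the collector at $o$ were drained, then all collectors would be. Writing $F(v)$ for the sum of $f$ over the children of $v$, we would have
$$f(v)=k+k\Big\lfloor\frac{F(v)}{k+1}\Big\rfloor\ge\lambda\,(1+F(v))$$
for every $v\in Y$. Iteration gives $f(o)\ge\lambda\sum_{v\in Y}\lambda^{|v|}$, which contradicts (6). Moreover, no collector on the ray ever sends *end*, since the next one would have had to do so at an earlier step. So the distributor at $o$ receives a packet whenever it waits for one.

During the first $j$ calls at $o$, a site $v$ receives at most $j/K^{|v|}$ calls. Each call therefore involves only finitely many sites, and returns. It follows that every site is served infinitely often. A ready node stays ready until it moves, so induction on local time shows that every node moves infinitely often. This proves (ii).

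Clearly (ii) implies (iii). For the last implication we use the discounted energy of [7, 14, 22]. Suppose that (i) fails, and let a bounded Hopfield net be given. Choose $\lambda<1$ such that $(1-\lambda)\sum_j|w_{ij}|\le1/4$ for all $i$. Writing $|i|$ for the distance from $o$ to the site of unit $i$, put
$$E_\lambda=-\sum_{i<j}\lambda^{\max(|i|,|j|)}w_{ij}x_ix_j+\sum_i\lambda^{|i|}(\theta_i-\tfrac12)x_i.$$
The coefficients are absolutely summable, so $E_\lambda$ is bounded. A change of unit $i$ lowers it by at least $\lambda^{|i|}(1/2-1/4)$, and simultaneous changes of unconnected units contribute additively. Hence every unit changes only finitely often, and (iii) fails. ∎

## 6 Conclusion

Symmetric networks need neither an update schedule nor a central clock in order to compute in parallel. For networks of bounded degree and bounded weights, our real-time simulations use constantly many units per site, and weights only a constant factor larger than the energy balance (1) demands. With bounded weights on an infinite connected graph of bounded degree, there are exactly three cases. Under subexponential growth every unit eventually freezes. On amenable graphs of exponential growth, simulation can go on forever but not in real time. On nonamenable graphs it can go on forever in real time.

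All our constructions assume properly initialized hidden units, noiseless updates, and connections without delay. We do not know whether the diameter can be removed from the stopping time in Theorem 1, or whether the weights in Theorem 2 can be made linear in $T$. Theorem 4 concerns the class of all bounded nets on a graph. It does not settle the question in [22] of a geometric criterion for convergence of the majority rule alone.

## References

[1] B. Awerbuch. Complexity of network synchronization. *J. ACM* 32 (1985), 804–823.

[2] V. C. Barbosa and E. Gafni. Concurrency in heavily loaded neighborhood-constrained systems. *ACM Trans. Program. Lang. Syst.* 11 (1989), 562–584.

[3] C. H. Bennett. The thermodynamics of computation—a review. *Int. J. Theor. Phys.* 21 (1982), 905–940.

[4] J. Block and S. Weinberger. Aperiodic tilings, positive scalar curvature, and amenability of spaces. *J. Amer. Math. Soc.* 5 (1992), 907–918.

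[5] J. Bruck and J. W. Goodman. A generalized convergence theorem for neural networks. *IEEE Trans. Inform. Theory* 34 (1988), 1089–1092.

[6] F. Fogelman, E. Goles and G. Weisbuch. Transient length in sequential iteration of threshold functions. *Discrete Appl. Math.* 6 (1983), 95–98.

[7] Y. Ginosar and R. Holzman. The majority action on infinite graphs: strings and puppets. *Discrete Math.* 215 (2000), 59–71.

[8] D. E. Gökmen, M. Fruchart, D. Zendrikov, G. Indiveri, G. Biroli and V. Vitelli. Inertial asynchronous computation. arXiv:2607.21965, 2026.

[9] A. Haken. Connectionist networks that need exponential time to stabilize. Manuscript, 1989.

[10] Y. Hitron, M. Parter and G. Perri. The computational cost of asynchronous neural communication. *Proc. ITCS 2020*, 48:1–48:47.

[11] J. J. Hopfield. Neural networks and physical systems with emergent collective computational abilities. *Proc. Natl. Acad. Sci. USA* 79 (1982), 2554–2558.

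[12] A. Kaznatcheev and W. Volgering. All ascents exponential from valued constraint graphs of pathwidth three. arXiv:2601.16156, 2026.

[13] B. Monien and T. Tscheuschner. On the power of nodes of degree four in the local max-cut problem. *Proc. CIAC 2010*.

[14] G. Moran. On the period-two-property of the majority operator in infinite graphs. *Trans. Amer. Math. Soc.* 347 (1995), 1649–1667.

[15] C. L. Nehaniv. Asynchronous automata networks can emulate any synchronous automata network. *Int. J. Algebra Comput.* 14 (2004), 719–739.

[16] P. Orponen. Computing with truly asynchronous threshold logic networks. *Theoret. Comput. Sci.* 174 (1997), 123–136.

[17] M. Ríos Wilson and G. Theyssier. On symmetry versus asynchronism: at the edge of universality in automata networks. arXiv:2105.08356, 2021.

[18] A. A. Schäffer and M. Yannakakis. Simple local search problems that are hard to solve. *SIAM J. Comput.* 20 (1991), 56–87.

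[19] J. Šíma and P. Orponen. General-purpose computation with neural networks: a survey of complexity theoretic results. *Neural Computation* 15 (2003), 2727–2778.

[20] J. Šíma, P. Orponen and T. Antti-Poika. On the computational complexity of binary and analog symmetric Hopfield nets. *Neural Computation* 12 (2000), 2965–2989.

[21] B. Szymanski, Y. Shi and N. Prywes. Synchronized distributed termination. *IEEE Trans. Software Eng.* 11 (1985), 1136–1140.

[22] O. Tamuz and R. J. Tessler. Majority dynamics and the retention of information. *Israel J. Math.* 206 (2015), 483–507.

[23] M. Tchuente. Sequential simulation of parallel iterations and applications. *Theoret. Comput. Sci.* 48 (1986), 135–144.
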